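\documentclass[reqno,letterpaper]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\renewcommand{\theassumption}{\thesection.\Alph{assumption}}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dW}{d_{\mathcal{W}}}
\newcommand{\eps}{\epsilon}
\newcommand{\tb}{\tilde{b}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tY}{\tilde{Y}}

\begin{document}

\title[The drift perturbation bound]{A short proof of the drift perturbation bound \\ for contractive diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

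\begin{abstract}
Samplers built on diffusions often replace the drift by a cheaper approximation, which moves the equilibrium distribution.
Huggins and Zou proved, under regularity conditions, that a uniform drift error $\eps$ moves it by at most $C\eps/\log(1/\rho)$ in Wasserstein distance, provided the exact diffusion contracts that distance by the factor $C\rho^{t}$ in time $t$.
We prove this bound in half a page, with the same constant.
The only regularity we need is that the drifts are Lipschitz and the equilibria have finite first moments, both of which follow from the original conditions.
The proof combines two classical devices: a coupling over one short time interval, and a weighted supremum to which one triangle inequality is applied.
It uses no generator, Poisson equation, telescoping sum or long-time limit.
We also adapt it to stochastic drifts, to polynomial contraction, and to reflection in a convex domain.
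\end{abstract}

\maketitle

\section{Introduction}

Many methods for sampling from a distribution $\pi$ simulate a diffusion whose equilibrium is $\pi$.
When the drift is costly to evaluate, as the gradient of a log-posterior is for a large dataset, one simulates with an approximate drift instead.
The samples then come from a different equilibrium $\tpi$, and one needs to know how far $\tpi$ is from $\pi$.

The main theorem of Huggins and Zou \cite[Theorem 3.1]{HZ} gives a sharp answer.
Suppose that the two drifts differ by at most $\eps$, and that the exact diffusion contracts the Wasserstein distance $\dW$ by the factor $C\rho^{t}$ in time $t$.
Then, under regularity conditions, $\dW(\pi,\tpi)\le C\eps/\log(1/\rho)$.
Their proof uses Stein's method, and so rests on solving a Poisson equation for the generator.
When $C=1$, a well-known triangle inequality argument can be used instead.
But targets that are not log-concave lead to $C>1$, and there that argument no longer gives the stated constant.

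\textbf{Our contributions.}
We show that one triangle inequality suffices for every $C$ if it is applied to the right quantity.
That quantity is the best constant in the exponential convergence to $\pi$ of the exact diffusion started from $\tpi$.
This yields the theorem of \cite{HZ} for all Lipschitz drifts and all equilibria with finite first moments (Theorem~\ref{thm:main}).
The proof has no auxiliary lemmas. From the theory of diffusions it uses only that solutions exist, have finite means and are Markov.
The bound is due to Huggins and Zou and the individual devices are classical; our contribution is the proof that results from combining them.

\textbf{Paper outline.}
Section~\ref{sec:prelim} fixes the setting and Section~\ref{sec:main} states the results.
Section~\ref{sec:overview} explains the argument and the steps it saves.
Section~\ref{sec:reflect} treats convex domains, and Section~\ref{sec:discussion} discusses earlier work.
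The complete proof of the main theorem is Appendix~\ref{app:main}, which can be read directly after Section~\ref{sec:prelim}.
The variants are proved in Appendix~\ref{app:variants}.

\section{Diffusions and preliminaries}\label{sec:prelim}

The exact and approximate diffusions on $\R^{d}$ are
\begin{align}
\dd X_{t} &= b(X_{t})\,\dd t+\sqrt{2}\,\dd W_{t}, \label{eq:exact}\\
\dd \tX_{t} &= \tb(\tX_{t})\,\dd t+\sqrt{2}\,\dd \tilde W_{t}, \label{eq:approx}
\end{align}
where $W$ and $\tilde W$ are standard Brownian motions.
We use the textbook existence theorem \cite[Chapter 5]{KS}.
Given a Lipschitz drift, a Brownian motion and an independent initial value, such an equation has a unique continuous solution.
The solution is a Markov process, and it has a finite mean at all times when started from a point.

Write $|\cdot|$ for the Euclidean norm, $\|\phi\|_{L}$ for the Lipschitz constant of $\phi$, and $\mu(\phi)=\int\phi\,\dd\mu$.
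Let $\mu_{x,t}$ be the law of $X_{t}$ given $X_{0}=x$, and put $P_{t}\phi(x)=\mu_{x,t}(\phi)$.

\begin{definition}
For probability measures $\mu,\nu$ with finite first moments, the \emph{Wasserstein distance} is
\[
\dW(\mu,\nu)=\sup_{\|\phi\|_{L}\le1}|\mu(\phi)-\nu(\phi)|.
\]
\end{definition}

This is also the definition in \cite{HZ}, and we never need its reformulation by optimal couplings.
The mixing hypothesis of \cite{HZ} is the following.

\begin{assumption}[\textbf{Geometric contractivity}]\label{asm:contract}
For some $C>0$ and $\rho\in(0,1)$,
\[
\dW(\mu_{x,t},\mu_{x',t})\le C\rho^{t}|x-x'|\qquad\text{for all $x,x'$ and all $t\ge0$.}
\]
\end{assumption}

Written out with the definition of $\dW$, the assumption reads
\begin{equation}\label{eq:lip}
\|P_{t}\phi\|_{L}\le C\rho^{t}\qquad\text{whenever }\|\phi\|_{L}\le1.
\end{equation}
The choice $\phi=|\cdot|$ shows that $X_{t}$ has a finite mean whenever $X_{0}$ does.

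\begin{assumption}[\textbf{Regularity conditions}]\label{asm:reg}
The drifts $b$ and $\tb$ are Lipschitz.
The diffusions \eqref{eq:exact} and \eqref{eq:approx} have invariant distributions $\pi$ and $\tpi$ with finite first moments.
\end{assumption}

\section{Main results}\label{sec:main}

\begin{theorem}[Equilibrium error under a uniform drift error]\label{thm:main}
Let Assumptions~\ref{asm:contract} and~\ref{asm:reg} hold, and let $|b(x)-\tb(x)|\le\eps$ for all $x$. Then
\[
\dW(\pi,\tpi)\le\frac{C\eps}{\log(1/\rho)}.
\]
\end{theorem}

\begin{remark}[\emph{Relation to the original statement}]
Huggins and Zou require both drifts to be Lipschitz and $C^{1}$, the law $\pi$ to have a $C^{2}$ density and a finite second moment, and every $\pi$-integrable function to be $\tpi$-integrable.
Applying the last condition to $|\cdot|$ shows that these requirements imply Assumption~\ref{asm:reg}.
Hence Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{HZ}.
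\end{remark}

\begin{remark}[\emph{Sharpness}]
As observed in \cite{HZ}, Gaussians give equality.
For $b(x)=-kx$ and $\tb(x)=-kx+v$ with $k>0$, we have $C=1$, $\rho=e^{-k}$ and $\eps=|v|$, and $\tpi$ is the translate of $\pi$ by $v/k$.
\end{remark}

Two variants accompany the main theorem in \cite[Section 3]{HZ}, and each follows by changing one part of our proof.
In the first, the approximate drift depends on an auxiliary diffusion:
\begin{equation}\label{eq:stoch}
\dd\tX_{t}=\tb(\tX_{t},\tY_{t})\,\dd t+\sqrt2\,\dd W_{t},\qquad
\dd\tY_{t}=b_{\mathrm{aux}}(\tY_{t})\,\dd t+\Sigma\,\dd W'_{t}.
\end{equation}
Here $\Sigma$ is a constant matrix, and the Brownian motions $W,W'$ are independent of each other and of $(\tX_{0},\tY_{0})$.

\begin{theorem}[Equilibrium error under a stochastic drift]\label{thm:stoch}
Let $b$ be Lipschitz, and let \eqref{eq:exact} satisfy Assumption~\ref{asm:contract} and have invariant distribution $\pi$.
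Let $\tb$ be continuous, let $(\tX,\tY)$ be a stationary solution of \eqref{eq:stoch}, and let $\tpi$ be the law of $\tX_{0}$.
Assume that $\pi$, $\tpi$ and $\tb(\tX_{0},\tY_{0})$ have finite first moments.
If a measurable function $\eps(\cdot)$ satisfies
\[
\bigl|b(x)-\E[\tb(\tX_{0},\tY_{0})\mid\tX_{0}=x]\bigr|\le\eps(x)\qquad\text{for $\tpi$-almost every $x$,}
\]
then $\dW(\pi,\tpi)\le C\,\tpi(\eps)/\log(1/\rho)$.
\end{theorem}

The second variant allows slower mixing.

\begin{theorem}[Equilibrium error under an integrable contraction rate]\label{thm:rate}
Let Assumption~\ref{asm:reg} hold, and let $|b(x)-\tb(x)|\le\eps$ for all $x$.
Suppose that $\dW(\mu_{x,t},\mu_{x',t})\le r(t)|x-x'|$ for all $x,x',t$, where $r:[0,\infty)\to[0,\infty)$ is nonincreasing and integrable. Then
\[
\dW(\pi,\tpi)\le\eps\int_{0}^{\infty}r(t)\,\dd t.
\]
\end{theorem}

For $r(t)=C(t+\beta)^{-\alpha}$ with $\alpha>1$ and $\beta>0$, the right side is $C\eps/((\alpha-1)\beta^{\alpha-1})$, the polynomial bound of \cite{HZ}.

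\section{Overview of analysis techniques}\label{sec:overview}

Start the exact diffusion from $\tpi$, and let $\nu_{t}$ be its law at time $t$.
For a short time it stays close to the approximate diffusion driven by the same noise, and the law of the latter remains $\tpi$. Therefore
\[
\delta(s):=\dW(\tpi,\nu_{s})\le\eps s+O(s^{2}).
\]
The usual next step is the triangle inequality through $\nu_{s}$:
\begin{equation}\label{eq:naive}
\dW(\tpi,\pi)\le\delta(s)+C\rho^{s}\,\dW(\tpi,\pi).
\end{equation}
This says nothing unless $C\rho^{s}<1$. If $C>1$, it is therefore useless for the small values of $s$ at which $\delta(s)$ is well controlled.

We apply the same step to
\[
D=\sup_{t\ge0}\rho^{-t}\,\dW(\nu_{t},\pi),
\]
which lies between $\dW(\tpi,\pi)$ and $C\,\dW(\tpi,\pi)$.
The triangle inequality through $\nu_{t+s}$ gives $\dW(\nu_{t},\pi)\le C\rho^{t}\delta(s)+\rho^{t+s}D$, and so
\begin{equation}\label{eq:key}
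D\le C\delta(s)+\rho^{s}D.
\end{equation}
Compared with \eqref{eq:naive}, the constant $C$ has moved from the contraction term to the error term.
Thus \eqref{eq:key} can be solved for $D$ at every $s>0$, and $s\to0$ gives the theorem.

To see what this saves, consider the two other routes to the same constant that we know.

\emph{Stein's method.}
The proof in \cite{HZ} constructs $u=\int_{0}^{\infty}(\pi(\phi)-P_{t}\phi)\,\dd t$ and bounds its Lipschitz constant.
It shows that $u$ solves a Poisson equation, using closedness of the generator, and that the perturbed generator applied to the possibly unbounded function $u$ has mean zero under $\tpi$.
Subtracting the two generators as differential operators also calls for smoothness of $u$, for which see \cite{GDVM}.
Our proof contains neither $u$ nor a generator, and it differentiates no test function.

\emph{Discrete-time perturbation theory.}
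One can also apply \cite[Corollary 3.1]{RS} to the two diffusions observed at multiples of $s$, and then let $s\to0$.
This is the shortest derivation from earlier results that we know.
It shares with our proof a short-time estimate and the final limit.
In between, the proof of the cited result establishes a telescoping identity for the powers of two kernels by induction, bounds each term, sums the bounds, and sends the number of steps to infinity.
Inequality \eqref{eq:key} replaces these four steps.

\section{Extension: reflected diffusions}\label{sec:reflect}

Huggins and Zou also consider a convex state space and a general constant noise matrix.
Let $\mathcal X\subseteq\R^{d}$ be closed and convex with nonempty interior, and replace \eqref{eq:exact} by
\begin{equation}\label{eq:reflect}
\dd X_{t}=b(X_{t})\,\dd t+\Sigma\,\dd W_{t}-n_{t}\,\dd\ell_{t},\qquad X_{t}\in\mathcal X.
\end{equation}
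The process $\ell$ is continuous and nondecreasing, and it grows only when $X_{t}$ is on the boundary.
At such times $n_{t}$ is an outward unit normal, so that $(X_{t}-y)\cdot n_{t}\ge0$ for all $y\in\mathcal X$.
For Lipschitz $b$, equation \eqref{eq:reflect} has a pathwise unique strong solution \cite[Theorem 4.1]{Tanaka}, which is therefore Markov.
Modify \eqref{eq:approx} in the same way, with the same $\mathcal X$ and $\Sigma$.

\begin{theorem}[Equilibrium error with reflection]\label{thm:reflect}
Theorems~\ref{thm:main} and~\ref{thm:rate} hold for these two reflected diffusions, with the same hypotheses (read on $\mathcal X$) and the same constants.
\end{theorem}

\section{Discussion}\label{sec:discussion}

\textbf{Related Work.}
The geometric, stochastic and polynomial bounds above come from Huggins and Zou \cite{HZ}.
Gorham, Duncan, Vollmer and Mackey \cite{GDVM} develop Stein's method under the general rate condition of Theorem~\ref{thm:rate}.

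The closest earlier arguments concern Markov chains.
Inequality \eqref{eq:naive} is the ``triangle inequality trick'' of Durmus and Eberle \cite[Lemma 1]{DE}, who note that it was known before.
Their Example 2 shows what a prefactor larger than one costs in that approach.
They also point out that a well-chosen distance can remove the prefactor, and Eberle \cite{Eberle} constructs such distances from conditions on the drift.
Our supremum $D$ plays this role using Assumption~\ref{asm:contract} alone.
It is an instance of the classical renorming $\sup_{t}\rho^{-t}\|T_{t}x\|$ for an operator semigroup $(T_{t})$; see \cite[Section II.3]{EN}.
Driving two equations by the same noise is the standard synchronous coupling.
The intermediate bound $C\delta(s)/(1-\rho^{s})$ has the form of the bound of Rudolf and Schweizer \cite{RS}, and our proof of Theorem~\ref{thm:rate} does use a telescoping sum like theirs.

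Other comparisons of diffusions with different drifts start from different hypotheses.
Eberle and Zimmer \cite{EZ} use sticky couplings for drifts that are contractive at large distances.
Monmarch\'e \cite[Proposition 3]{Mon} treats higher-order Wasserstein distances when the drift is contractive outside a compact set and the noise is strong.
Birrell \cite{Birrell} also perturbs the diffusion coefficient, assuming among other things a log-Sobolev inequality.

\textbf{Conclusion.}
For a geometrically contractive diffusion with Lipschitz drift, the sharp perturbation bound needs only a short-time comparison and inequality \eqref{eq:key}.
The case $C>1$ costs one supremum more than the case $C=1$.
We have not revisited the results of \cite{HZ} on unadjusted Langevin dynamics or piecewise deterministic processes, and we treat stochastic drifts only without reflection.

\appendix

\section{Proof of the main theorem}\label{app:main}

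\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run \eqref{eq:exact} and \eqref{eq:approx} with the same Brownian motion, from the same initial point $X_{0}=\tX_{0}\sim\tpi$ independent of it.
Let $L=\|b\|_{L}$ and fix $s>0$ with $Ls<1$.
The noise cancels in the difference:
\[
X_{u}-\tX_{u}=\int_{0}^{u}\bigl(b(X_{v})-\tb(\tX_{v})\bigr)\,\dd v.
\]
Hence $M=\max_{u\le s}|X_{u}-\tX_{u}|$, which is finite by continuity, satisfies $M\le s(LM+\eps)$. In particular,
\begin{equation}\label{eq:short}
|X_{s}-\tX_{s}|\le\frac{\eps s}{1-Ls}.
\end{equation}

Let
\[
D=\sup_{t\ge0,\ \|\phi\|_{L}\le1}\rho^{-t}\,|\E\phi(X_{t})-\pi(\phi)|.
\]
Taking $t=0$ gives $D\ge\dW(\pi,\tpi)$.
Since $\E\phi(X_{t})-\pi(\phi)=\tpi(P_{t}\phi)-\pi(P_{t}\phi)$, inequality \eqref{eq:lip} gives $D\le C\,\dW(\pi,\tpi)<\infty$.

Now let $t\ge0$ and $\|\phi\|_{L}\le1$.
We have $\E\phi(X_{t})=\E P_{t}\phi(\tX_{s})$ because $\tX_{s}\sim\tpi$, and $\E\phi(X_{t+s})=\E P_{t}\phi(X_{s})$ by the Markov property.
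So, by \eqref{eq:lip} and \eqref{eq:short},
\begin{equation}\label{eq:triangle}
\begin{aligned}
|\E\phi(X_{t})-\pi(\phi)|
&\le|\E P_{t}\phi(\tX_{s})-\E P_{t}\phi(X_{s})|+|\E\phi(X_{t+s})-\pi(\phi)|\\
&\le C\rho^{t}\frac{\eps s}{1-Ls}+\rho^{t+s}D.
\end{aligned}
\end{equation}
Divide by $\rho^{t}$, take the supremum over $t$ and $\phi$, and solve for $D$:
\[
\dW(\pi,\tpi)\le D\le\frac{C\eps}{1-Ls}\cdot\frac{s}{1-\rho^{s}}.
\]
As $s\to0$, the right side tends to $C\eps/\log(1/\rho)$.
\end{proof}

\section{Proofs of the variants}\label{app:variants}

Throughout, $L=\|b\|_{L}$ and $s>0$ satisfies $Ls<1$.

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
Solve \eqref{eq:exact} from $X_{0}=\tX_{0}$ with the Brownian motion $W$ of \eqref{eq:stoch}, and let
\[
\delta(s)=\sup_{\|g\|_{L}\le1}|\E g(\tX_{s})-\E g(X_{s})|.
\]
Define $D$ as in Appendix~\ref{app:main}; again $\dW(\pi,\tpi)\le D<\infty$.
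The first line of \eqref{eq:triangle} still holds, because $\tX_{s}\sim\tpi$.
By \eqref{eq:lip}, its first term on the right is at most $C\rho^{t}\delta(s)$, so $D\le C\delta(s)/(1-\rho^{s})$.
It remains to show that $\delta(s)\le s\,\tpi(\eps)+o(s)$ as $s\to0$.

Put $B_{u}=\tb(\tX_{u},\tY_{u})$, $V=B_{0}-b(X_{0})$ and $A=X_{0}+sb(X_{0})$. Then $\E|V|<\infty$ and
\begin{align*}
X_{s}&=A+\sqrt2\,W_{s}+\int_{0}^{s}\bigl(b(X_{u})-b(X_{0})\bigr)\,\dd u,\\
\tX_{s}&=A+sV+\sqrt2\,W_{s}+\int_{0}^{s}(B_{u}-B_{0})\,\dd u.
\end{align*}
Both integrals are $o(s)$ in mean norm.
The first has norm at most $sLN$, where $N=\max_{u\le s}|X_{u}-X_{0}|$ satisfies
\[
(1-Ls)N\le s|b(X_{0})|+\sqrt2\max_{u\le s}|W_{u}|,
\]
so that $\E N=O(\sqrt s)$.
For the second, $B_{u}\to B_{0}$ almost surely as $u\to0$.
The $B_{u}$ share one integrable law, so they are uniformly integrable and $\E|B_{u}-B_{0}|\to0$.

For $\|g\|_{L}\le1$, let $\psi(x)=\E g(x+\sqrt2\,W_{s})$.
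Since $W_{s}$ is independent of $(A,V)$,
\[
\E g(\tX_{s})-\E g(X_{s})=\E[\psi(A+sV)-\psi(A)]+o(s),
\]
uniformly in $g$.
We have $|\nabla\psi|\le1$, and differentiating the Gaussian density gives
$\nabla\psi(x)=\E[g(x+\sqrt2\,W_{s})W_{s}]/(\sqrt2\,s)$.
Since $\E|e\cdot W_{s}|\le\sqrt s$ for each unit vector $e$, it follows that $\|\nabla\psi\|_{L}\le s^{-1/2}$.
The mean value theorem now yields
\[
|\psi(A+sV)-\psi(A)-sV\cdot\nabla\psi(A)|\le s|V|\min\{2,\sqrt s\,|V|\}.
\]
The right side does not involve $g$, and its mean is $o(s)$ by dominated convergence.
Finally, $A$ is a function of $X_{0}$, so
\[
|\E[V\cdot\nabla\psi(A)]|\le\E\bigl|\E[V\mid X_{0}]\bigr|\le\tpi(\eps).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Use the coupling of Appendix~\ref{app:main}, fix $\phi$ with $\|\phi\|_{L}\le1$, and let $f(t)=\E\phi(X_{t})$.
Now $\|P_{t}\phi\|_{L}\le r(t)$, so $|f(t)-\pi(\phi)|\le r(t)\,\dW(\pi,\tpi)\to0$ as $t\to\infty$.
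By \eqref{eq:short},
\[
|f(t)-f(t+s)|=|\E P_{t}\phi(\tX_{s})-\E P_{t}\phi(X_{s})|\le r(t)\frac{\eps s}{1-Ls}.
\]
Summing over $t=0,s,2s,\dots$ and using that $r$ is nonincreasing, we obtain
\[
|\tpi(\phi)-\pi(\phi)|\le\frac{\eps}{1-Ls}\Bigl(s\,r(0)+\int_{0}^{\infty}r(t)\,\dd t\Bigr).
\]
Let $s\to0$ and take the supremum over $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reflect}]
The form of the equations entered the proofs of Theorems~\ref{thm:main} and~\ref{thm:rate} only through \eqref{eq:short}.
Under the same coupling, $Z=X-\tX$ is continuous and of locally finite variation, with $Z_{0}=0$ and
\[
\dd Z_{u}=\bigl(b(X_{u})-\tb(\tX_{u})\bigr)\,\dd u-n_{u}\,\dd\ell_{u}+\tilde n_{u}\,\dd\tilde\ell_{u}.
\]
Both processes stay in $\mathcal X$, so $Z_{u}\cdot n_{u}\ge0$ for $\dd\ell$-almost every $u$, and $Z_{u}\cdot\tilde n_{u}\le0$ for $\dd\tilde\ell$-almost every $u$.
For $\eta>0$, the ordinary chain rule therefore gives
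\[
\sqrt{\eta^{2}+|Z_{u}|^{2}}\le\eta+\int_{0}^{u}|b(X_{v})-\tb(\tX_{v})|\,\dd v.
\]
Letting $\eta\to0$, we see that $M=\max_{u\le s}|Z_{u}|$ satisfies $M\le s(LM+\eps)$, and \eqref{eq:short} follows.
\end{proof}

\end{document}
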